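# The Complexity of Local Minimization for Banded Quadratic Programs

Claude

*Autonomous unpublished manuscript*

We show that fixed bandwidth does not make the exact local solution of a nonconvex quadratic program easy. The Hessian may be fixed in advance as a banded Toeplitz matrix, arbitrarily close to the identity, in which two diagonal entries have been lowered. The only data are then simple bounds with values in $\{-1,0,1\}$. For these problems, finding a Karush–Kuhn–Tucker point is CLS-complete, finding one with a positive definite reduced Hessian is PLS-complete, and finding a local minimizer is NP-hard. The bandwidth is a large absolute constant. We also show that, under simple bounds, local optimality can be tested in polynomial time for pentadiagonal Hessians, while the test is coNP-complete for heptadiagonal ones.

## 1. Introduction

This paper concerns the difficulty of computing a local solution of the problem

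$$\text{minimize } Q(x)=\tfrac12x^THx+c^Tx\quad(x\in\mathbb R^n,\ H=H^T),\tag{1.1a}$$

$$\text{subject to } l\le x\le u,\tag{1.1b}$$

where the data are rational, the bounds are finite and $H$ is banded.

Gould (1991) adapted the active-set method of Fletcher (1971) to large sparse problems. His approach depends upon two economies: only a local solution is sought, and sparsity makes each iteration cheap. Several of his test problems have a fixed stencil as their objective function, with all of the data in the bounds, and the reported iteration counts grow roughly linearly with $n$. He also points out that the final iterate may fail to be a local minimizer when there are zero multipliers, and that no efficient remedy was known.

It is natural to ask whether enough sparsity guarantees that a local solution can be found, or at least recognized, quickly. Banded problems are the most promising case. An iteration costs $O(n)$ operations, and if each variable is restricted to a few values, dynamic programming even finds the global solution. We shall see that, for continuous variables, the known complexity classifications of the general problem nevertheless hold for a single, nearly diagonal stencil.

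The results are stated and compared with earlier work in Section 2. Section 3 develops a way of evaluating functions using a bounded number of registers, and Section 4 turns such an evaluation into a banded quadratic program. Three hard problems are encoded in Section 5, and their Hessians are embedded in a common stencil in Section 6. The appendix finds the bandwidth at which recognizing a local minimizer becomes hard.

We write $g(x)=Hx+c$ and $a_+=\max(a,0)$, and $e_i$ is the $i$th coordinate vector. A matrix has semi-bandwidth at most $\beta$ if $H_{ij}=0$ whenever $|i-j|>\beta$. Running times are measured in bit operations.

## 2. The main results

We need two notions which are weaker than local optimality.

**DEFINITION 2.1** A feasible point $x$ is a *first-order point* if $g_i(x)\ge0$ whenever $x_i<u_i$, and $g_i(x)\le0$ whenever $x_i>l_i$.

**DEFINITION 2.2** A first-order point is a *second-order point* if $H_{FF}$ is positive definite, where $F=\{i:l_i<x_i<u_i\}$. The set $F$ may be empty.

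Fletcher's and Gould's methods stop at second-order points. We use the classes PLS of Johnson, Papadimitriou, & Yannakakis (1988) and CLS of Daskalakis & Papadimitriou (2011). Problems complete for either class have no polynomial algorithm under suitable cryptographic assumptions (Hubáček & Yogev, 2020).

**THEOREM 2.1** *There is an integer $\beta$ with the following property. For every $\epsilon\in(0,1)$ there are indices $p<q$ and rationals $h_0>0,h_1,\dots,h_\beta$, with $h_0+2\sum_{k\ge1}|h_k|\le\epsilon$, such that the statements below hold. For $n\ge q$, define $H$ by*

$$H_{ij}=\begin{cases}1&\text{if } i=j\notin\{p,q\},\\ h_0&\text{if } i=j\in\{p,q\},\\ h_{|i-j|}&\text{if }0<|i-j|\le\beta,\\ 0&\text{otherwise.}\end{cases}\tag{2.1}$$

*Consider the problems* (1.1) *with this $H$ and $c=0$, the input being $l,u\in\{-1,0,1\}^n$ with $l\le u$. Then*

(i) *finding a first-order point is CLS-complete;*

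(ii) *finding a second-order point is PLS-complete;*

(iii) *finding a local minimizer is NP-hard, and deciding whether a given feasible point is one is coNP-complete.*

Once $x_p$ and $x_q$ are fixed, what remains is a strictly convex problem with condition number at most $(1+\epsilon)/(1-\epsilon)$. In particular, $H$ has at most two negative eigenvalues. Two exceptional variables are the fewest for which hardness can be expected. With only one, $H$ has at most one negative eigenvalue, and a local minimizer can then be found in polynomial time (Kontogiannis, Pagourtzis, & Panageas, 2026: Theorem 5.1).

The theorem concerns exact solutions, which are what an active-set method computes. High accuracy is essential, since dynamic programming on a mesh finds the global minimum value to within $\delta$ in time $(n/\delta)^{O(\beta)}$.

The constant $\beta$ is very large. For the recognition problem with arbitrary rational data, we can give the exact threshold.

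**THEOREM 2.2** *If $H$ has semi-bandwidth at most two, one can decide in polynomial time whether a rational feasible point is a local minimizer of* (1.1), *and find a better feasible point if it is not. Finding a local minimizer then belongs to PLS. For semi-bandwidth three, the decision problem is coNP-complete and finding a local minimizer is NP-hard.*

Much is known when the bandwidth is unrestricted. Murty & Kabadi (1987) proved that recognizing a local minimizer is hard, and Ahmadi & Zhang (2022) that finding one is NP-hard. Fearnley, Goldberg, Hollender, & Savani (2024) proved that finding a first-order point is CLS-complete. Deligkas, Fasoulakis, & Ioannidis (2026) treat polynomially bounded coefficients. Kontogiannis, Pagourtzis, & Panageas (2026) show that CLS-hardness and NP-hardness persist with two negative eigenvalues.

The PLS-hardness of second-order conditions has been derived from discrete local search (Kontogiannis, Panageas, & Pollatos, 2026: Proposition B.1). That route is not available here, because banded binary problems are easy. Del Pia & Khajavirad (2026) study the effect of treewidth on global minimization, and Bomze (2000) gives a linear-time copositivity test for tridiagonal matrices. To our knowledge, neither (i) nor (ii) was known for any fixed bandwidth or treewidth, even with arbitrary coefficients.

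Our proof builds on that of Fearnley *et al.* (2024). From them we take the representation of a gate by a squared residual and a complementarity term, the interpretation of residuals as derivatives, and the use of local pieces indexed by residue classes of a grid. Their geometrically decreasing weights go back to Krentel (1990). The convexity which such weights produce was noticed by Kontogiannis, Pagourtzis, & Panageas (2026). What we add is a construction which controls both derivatives and active bounds while holding only a bounded number of quantities at a time, and its embedding in a fixed stencil.

## 3. Narrow programs

**DEFINITION 3.1** A *program* is a straight-line sequence of instructions acting on at most $R$ real registers. Each instruction overwrites one register by $a$ or by $a_+$, where the *argument* $a$ is an affine function of the registers with dyadic rational coefficients. An instruction of the second kind is a *rectifier*.

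Here $R$ is an absolute constant, large enough for the constructions below. Maxima, minima and absolute values can all be expressed using rectifiers. Until Section 5.3, the input is $Y\in[0,N]^2$, where $N\ge16$ is a power of two. We fix $\eta=2^{-8}$.

**DEFINITION 3.2** A *linearization* of a program at $Y$ assigns a number $\theta\in[0,1]$ to each rectifier, subject to $\theta=1$ if $a>\eta$ and $\theta=0$ if $a<-\eta$. The chain rule is then applied as if $a_+$ had slope $\theta$. This gives each computed quantity $w$ a *derivative* $Dw\in\mathbb R^2$ with respect to $Y$, and it gives the *sensitivity* of the output to $w$. A rectifier is *binding* if $|a|\le\eta$ and the sensitivity of the output to its result is strictly positive.

The choices of $\theta$ at different rectifiers are independent. Thus a program may compute the correct function and still have misleading linearizations. The following operations avoid this difficulty. Storing a bit string in a single number is a familiar device (see Siegelmann & Sontag, 1995).

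*Steps.* Let $\chi(s)=(s+\tfrac12)_+-(s-\tfrac12)_+$. If $|s|\ge1$, then $\chi(s)$ is one for positive $s$ and zero for negative $s$. In every linearization its derivative is then zero, and neither rectifier is binding.

*Digits.* Suppose that $0\le X<2^{k+1}$ and that $X$ is at distance at least one from every multiple of $2^{j_0}$, where $j_0\ge 1$. The instructions

$$b\leftarrow\chi(X-2^j),\qquad X\leftarrow X-2^jb\qquad(j=k,k-1,\dots,j_0)\tag{3.1}$$

produce the binary digits of $X$ down to position $j_0$. Applying them to $X=2S+1$ reads any digit of a nonnegative integer $S$, while leaving $S$ intact.

*Boolean circuits.* We store the values of all the wires of a circuit as digits of one integer. For each NAND gate, we read its inputs $b,b'$, form $\chi(3-2b-2b')$, and add the appropriate multiple of the result to that integer. Thus any circuit is evaluated by a program of polynomial size, using a bounded number of registers.

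*Products.* If $b\in\{0,1\}$ has zero derivative, then

$$bY_i=\bigl(Y_i+1-(N+2)(1-b)\bigr)_+-b\tag{3.2}$$

has derivative $be_i$. The argument has modulus at least one, so the rectifier is not binding. By summing over digits, we can evaluate any affine function of $Y$ whose coefficients are stored in binary. It has the correct derivative in every linearization.

We now use these operations to evaluate the lower envelope of exponentially many functions. Let $G=\{0,\dots,N\}^2$.

**LEMMA 3.1** *Suppose that a Boolean circuit assigns an integer $S(v)$ to each $v\in G$, and that a program $U$ computes $P_v(Y)$ from $Y$ and $S(v)$. Let $\Phi=\min_{v\in G}P_v$. Suppose that, on $[0,N]^2$, we have $|P_v|\le M$ for a given integer $M$, and*

$$P_v(Y)\ge\Phi(Y)+\tfrac12\quad\text{whenever }\|Y-v\|_\infty>2.\tag{3.3}$$

*Then a program for $\Phi$, with a bounded number of additional registers, can be constructed in polynomial time. In each of its linearizations there is a set of calls of $U$, which we term live, such that*

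(a) *each live call receives $S(v)$, with zero derivative, for some $v$ satisfying $P_v(Y)\le\Phi(Y)+\frac14$;*

(b) *$D\Phi$ is a convex combination of the derivatives returned by the live calls;*

(c) *every binding rectifier lies within a live call.*

*Proof.* We process the 64 classes $z+8\mathbb Z^2$, $z\in\{0,\dots,7\}^2$, in turn. Only $Y$ and a running minimum are retained between classes.

First compute the $\ell_\infty$ distance $\rho$ from $Y$ to the class. To do so, start with $X=Y_i-z_i+8\in[0,2N)$ and replace $X$ by $|X-2^j|$ for $j=\log_2N,\dots,3$. This preserves the distance to $8\mathbb Z$ and leaves $X\in[0,8]$. That distance is now $4-|X-4|$, and $\rho$ is the larger of its values for $i=1,2$.

Next apply (3.1), with $j_0=3$, to $X=Y_i-z_i+12$ for $i=1,2$. If $\rho\le3$, both numbers are at distance at least one from $8\mathbb Z$. Their digits then identify the nearest member $v$ of the class, through $v_i=8\lfloor X/8\rfloor+z_i-8$.

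From these digits, a circuit computes $S(v)$ and a flag which is one if $v\notin G$. In the latter case it returns $S(0)$ in place of $S(v)$. Call $U$, and add $2M+1$ times the flag to obtain $P$. When $\rho>3$ the same instructions are executed, but we make no claim about $P$. Now set

$$C=P+(V-P)_+,\qquad V=(2M+2)(\rho-2)-M-1.\tag{3.4}$$

Call the class *regular* if $\rho\le2$ and $v\in G$. In this case $C=P_v(Y)$, and the argument in (3.4) is at most $-1$. In every other case $C\ge\Phi(Y)+\frac12$. This follows from $V\ge M+1$ if $\rho>3$, and from the flag or (3.3) if $\rho\le3$. By (3.3), a point $v$ attaining $\Phi(Y)$ belongs to a regular class. Hence the least of the 64 values $C$ is $\Phi(Y)$.

We form this minimum by starting with the first $C$ and updating $m\leftarrow m-(m-C)_+$. A linearized update gives weights $1-\theta$ and $\theta$ to $m$ and $C$, and it gives positive weight only to a value within $\eta$ of the new minimum. Thus the sensitivities of $\Phi$ to the 64 values $C$ are nonnegative and sum to one. They can be positive only when $C\le\Phi(Y)+64\eta=\Phi(Y)+\frac14$.

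Declare a call live when its class has positive sensitivity. Such a class is regular, which gives (a) and (b).

For (c), the rectifiers in the running minimum have nonpositive sensitivities, and those in a class which is not live have zero sensitivities. In a live class, the rectifier in (3.4) is not binding and has $\theta=0$. The rectifiers used to compute $\rho$ therefore have zero sensitivities. All the others outside $U$ belong to steps $\chi(s)$ with $|s|\ge1$. □

## 4. From programs to banded problems

A *chain* is a sequence $v_{-2},v_{-1},\dots,v_T$ in which $(v_{-2},v_{-1})=y\in[0,1]^2$, $v_0=1$ and, for $t\ge1$,

$$a_t=\sum_{t-W\le s<t}\alpha_{ts}v_s,\qquad v_t=\begin{cases}(a_t)_+&\text{if }t\in J,\\ a_t&\text{otherwise.}\end{cases}$$

Here $\alpha_{ts}\in\{0,\pm\frac12,\pm1,\pm2\}$, terms with $s<-2$ are absent, and $W$ is an absolute constant.

Any program can be rewritten as a chain in polynomial time. We form its arguments by repeated doubling, halving and addition, using a few extra registers, one of which holds the constant one. We then list the initial contents of the registers, followed by their contents after each instruction. Each entry depends only on the preceding block, so $W$ may be twice the number of registers. We always begin with an instruction which changes nothing, and finish by copying the output to $v_T$. The arguments of the rectifiers and the linearizations are unaltered.

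Fix a rational $0<\kappa\le1/(20W)$ and put $A_{ts}=\alpha_{ts}\kappa^{t-s_+}$. The absolute row and column sums of $A$ are at most $1/10$. The scaled values $\xi_t^*=\kappa^{t_+}v_t$ satisfy the recurrence of the chain with $A$ in place of $\alpha$.

Introduce a variable $\xi_t$ for each $t$, and a variable $\zeta_t$ for each $t\in J$. Put $\zeta_t=0$ for $t\notin J$. The bounds are

$$(\xi_{-2},\xi_{-1})=y\in[0,1]^2,\quad \xi_0=v_0,\quad \xi_t,\zeta_t\in[0,1]\ \ (t\in J),\quad \xi_t\in[-1,1]\ \ (t\ge1,\ t\notin J).\tag{4.1}$$

Define

$$E=\tfrac12\sum_{t\ge1}r_t^2+\sum_{t\in J}\xi_t\zeta_t,\qquad r_t=\xi_t-\zeta_t-(A\xi)_t.\tag{4.2}$$

With the variables ordered by $t$, the Hessian of $E$ has bounded bandwidth. Expanding gives

$$E=\sum_{t\ge1}\Bigl[\tfrac12(\xi_t^2+\zeta_t^2)-(\xi_t-\zeta_t)(A\xi)_t+\tfrac12(A\xi)_t^2\Bigr].\tag{4.3}$$

Since $\|A\|_2\le1/10$, the function $E$ is strictly convex when $y$ and $\xi_0$ are fixed.

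Let $\nu_t=\min(\xi_t,\zeta_t)$ for $t\in J$, and $\nu_t=0$ otherwise. For $t\in J$ we have $\xi_t=(\xi_t-\zeta_t)_++\nu_t$. Thus the error in the $t$th step of the recurrence is at most $|r_t|+\nu_t$, provided that $\xi_t,\zeta_t\ge0$ on $J$. The row sums of $A$ then give, for every $k$,

$$\max_{t\le k}|\xi_t-\xi_t^*|\le2\max_{1\le t\le k}(|r_t|+\nu_t).\tag{4.4}$$

**LEMMA 4.1** *Given a program on $[0,N]^2$, one can construct in polynomial time a chain, with last index $T'$, which has the following property. Let $x$ be a first-order point of $Q=E+\kappa\xi_{T'}$ subject to* (4.1), *and let $Y=Ny$. Then the program has a linearization at $Y$, with output derivative $d$, such that*

(a) *$d_i\ge-\eta$ if $Y_i<N$, and $d_i\le\eta$ if $Y_i>0$;*

(b) *if $x$ is a second-order point, the vectors $Da$ of the binding rectifiers, together with those $e_i$ for which $Y_i\in\{0,N\}$, span $\mathbb R^2$.*

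*Proof.* We first alter the output slightly. Let $w_j$ be the result of the $j$th rectifier. Let $\Gamma\ge1$ bound the modulus of the sensitivity of any computed quantity to any earlier quantity or input, for all choices of slopes in $[0,1]$. Such a bound, with polynomially many digits, follows from the coefficients of the program.

Choose a dyadic $0<\tau\le\eta/(4\Gamma)$, and subtract $\sum_j\tau^jw_j$ from the output, using one extra register. Each component of the output derivative changes by at most $2\Gamma\tau\le\eta$. The sensitivity to $w_j$ decreases by at least $\tau^j-2\Gamma\tau^{j+1}>0$. Hence a rectifier with nonnegative sensitivity in the altered program has positive sensitivity in the original.

Write the altered program, preceded by $Y=Ny$, as a chain ending at $v_T$. Append copies $v_t=v_{t-1}$ for $T<t\le T'$. We choose $T'$, which is polynomially bounded, so that

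$$\delta:=(2W)^{T+2}\kappa^{T'-T}\le\tfrac13\eta\kappa^T.\tag{4.5}$$

Fix $y$ and $\xi_0$. For the moment, discard all other bounds except $\xi_t,\zeta_t\ge0$ for $t\in J$, and consider the unique minimizer of $Q$. Put $\mu_{T'}=\kappa$ and $\mu_t=-\sum_{s>t}A_{st}r_s$ for $t<T'$. Then, for $t\ge1$,

$$\frac{\partial Q}{\partial\xi_t}=r_t+\mu_t+\zeta_t,\qquad\frac{\partial Q}{\partial\zeta_t}=-r_t+\xi_t\quad(t\in J).$$

If $t\notin J$, we have $-r_t=\mu_t$, and we set $\theta_t=1$. If $t\in J$, there are four possibilities.

1. If $\xi_t>0=\zeta_t$, then $-r_t=\mu_t$. Set $\theta_t=1$.
2. If $\xi_t=0<\zeta_t$, then $r_t=0$. Set $\theta_t=0$.
3. If $\xi_t=\zeta_t=0$, then $0\le-r_t\le\mu_t$. Choose $\theta_t\in[0,1]$ with $-r_t=\theta_t\mu_t$.
4. If $\xi_t,\zeta_t>0$, then $r_t=\xi_t$ and $\mu_t=-\xi_t-\zeta_t$. Set $\theta_t=\xi_t/(\xi_t+\zeta_t)$.

In all cases,

$$-r_t=\theta_t\mu_t,\qquad \nu_t\le|\mu_t|.\tag{4.6}$$

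Backward induction now gives $|\mu_t|\le\kappa$. Forward induction then gives $|\xi_t|,\zeta_t\le\frac1{10}+2\kappa<1$ for $t\ge1$. The discarded bounds therefore hold strictly. By strict convexity, this minimizer is the given point $x$.

Equation (4.6) also shows that

$$\mu_t=\kappa^{T'+1-t_+}\sigma_t,\qquad\text{where }\ \sigma_{T'}=1,\quad\sigma_t=\sum_{s>t}\alpha_{st}\theta_s\sigma_s.\tag{4.7}$$

This is the chain rule, so $\sigma_t$ is the sensitivity of the altered output to $v_t$. For $t\le T$ we have $|\sigma_t|\le(2W)^{T-t}$, and hence $|\mu_t|\le\delta$.

By (4.4) and (4.6), $|\xi_t-\xi_t^*|\le4\delta$ for $t\le T$. Consequently $\xi_t-\zeta_t=(A\xi)_t+r_t$ is within $2\delta$ of $\kappa^ta_t$, where $a_t$ is the exact argument at $Y$. If $t\in J$ and $a_t>\eta$, then (4.5) gives $\xi_t-\zeta_t>\delta\ge|\mu_t|$, so case 1 holds. Similarly, $a_t<-\eta$ forces case 2. The numbers $\theta_t$ therefore define a linearization.

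The derivatives of $Q$ with respect to $y$ are $\mu_{-2}$ and $\mu_{-1}$. By (4.7), they form a positive multiple of the altered output derivative. The first-order conditions for $y$ give (a).

Now suppose that the vectors in (b) are all orthogonal to some $z\ne0$. A rectifier in case 3 has $|a_t|\le\eta$ and $\sigma_t\ge0$. It is thus binding in the original program, and so $z^TDa_t=0$. Consider the nonzero direction

$$\dot\xi_t=\kappa^{t_+}z^TDv_t,\qquad\dot\zeta_t=-(1-\theta_t)\kappa^tz^TDa_t\quad(t\in J).$$

Cases 1–3 and the choice of $z$ show that it changes no variable which is at a bound. It leaves every $r_t$ unchanged, and $\dot\xi_t\dot\zeta_t\le0$ for every $t\in J$. By (4.2), the curvature along it is nonpositive. Thus $x$ is not a second-order point, and (b) follows. □

## 5. Three hard problems

We now prove the hardness assertions of Theorem 2.1 for problems derived from chains. These already have bounded bandwidth, and only finitely many different coefficients occur in them.

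### 5.1 First-order points

We use Theorem 4.1 of Fearnley *et al.* (2022), in its promise version. The input specifies $\epsilon_0>0$, a constant $L$, and a continuously differentiable function $f$ on $[0,1]^2$ with $L$-Lipschitz gradient. Both $f$ and $\nabla f$ can be evaluated at rational points in polynomial time. It is CLS-hard to find $y\in[0,1]^2$ such that

$$\partial_if(y)\ge-\epsilon_0\ \text{ if }y_i<1,\qquad\partial_if(y)\le\epsilon_0\ \text{ if }y_i>0.\tag{5.1}$$

After scaling we may take $L=1$. Choose a power of two $N\ge\max(16,19/\epsilon_0)$, and put

$$\Psi_1(Y)=N^2f(Y/N)+\|Y\|_2^2,\qquad\Psi_2(Y)=\|Y\|_2^2.$$

Let $\Psi$ be either function. Its gradient is 3-Lipschitz. At $Y$ it exceeds its tangent plane at $v$ by an amount between $\frac12\|Y-v\|_2^2$ and $\frac32\|Y-v\|_2^2$.

For $v\in G$, let $-P_v$ be this tangent plane, with its coefficients rounded to dyadic numbers so that the error on $[0,N]^2$ is at most $\frac14$. The coefficients can be computed in polynomial time, and so by a Boolean circuit. We evaluate $P_v$ using (3.2).

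Before rounding, the gap between $\Psi(Y)$ and the plane is at most $\frac34$ for a grid point nearest to $Y$. It exceeds $2$ when $\|Y-v\|_\infty>2$. Thus (3.3) holds, and Lemma 3.1 supplies programs $\Phi_1$ and $\Phi_2$ corresponding to $\Psi_1$ and $\Psi_2$.

A live call has $\|Y-v\|_\infty\le2$, and rounding changes each slope by at most $1/(2N)$. In every linearization we therefore have

$$\|D\Phi_j+\nabla\Psi_j(Y)\|_\infty\le6\sqrt2+\frac1{2N}<9.$$

Every output derivative of $\Phi_2-\Phi_1$ is consequently within 18 of $N\nabla f(Y/N)$ in each component. Apply Lemma 4.1 to this program. By part (a), any first-order point supplies a solution of (5.1).

Membership of CLS is known for all problems (1.1) (Fearnley *et al.*, 2024).

### 5.2 Second-order points

We start from the following form of the PLS-complete problem ITER (Morioka, 2001; see also Fearnley *et al.*, 2022). A circuit defines a map $C$ of $\{0,\dots,N\}$ into itself, with $C(a)\ge a$ for all $a$ and $C(0)>0$. One must find $b$ with $C(b)>b$ and $C(C(b))=C(b)$.

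We transfer this problem to the grid in the manner of Hubáček & Yogev (2020) and Fearnley *et al.* (2022). Mark $(a,b)\in G$ if either $b\le a<C(a)$ or $b<a\le C(b)$. Let $\phi(a,b)$ be $-(a+b)$ at marked points and $a+b$ elsewhere.

The origin is marked, so every unmarked point has a horizontal or vertical neighbour with a smaller value of $\phi$. Consider a marked point $(a,b)$. If $C(a)>a$, then $(a,b+1)$ is marked when $b<a$, and $(a+1,b)$ is marked when $b=a$. If $C(a)=a$, then either $(a+1,b)$ is marked, or $a=C(b)$ and $b$ solves ITER. It therefore suffices to find a grid point with no better neighbour.

For each $v\in G$, choose a step $s(v)\in\{\pm e_1,\pm e_2\}$ to a better neighbour by a fixed rule. Put $s(v)=0$ if there is none. Write the segment from $v$ to $v+s(v)$ as $[\underline v_1,\overline v_1]\times[\underline v_2,\overline v_2]$. With $K=16N$, define

$$P_v(Y)=\phi(v)-\tfrac12s(v)^T(Y-v)+\sum_{i=1}^2\Bigl[\bigl(K(\underline v_i-Y_i)\bigr)_++\bigl(K(Y_i-\overline v_i)\bigr)_+\Bigr].\tag{5.2}$$

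The sum is $K$ times the $\ell_1$ distance from $Y$ to the segment.

To check (3.3), let $\lambda\le1$ be the $\ell_1$ distance from $Y$ to the grid, and suppose that $|Y_i-v_i|>2$. If the segment is parallel to $e_i$, its distance from $Y$ exceeds one plus the distance of the other coordinate from $\mathbb Z$. Otherwise its distance exceeds two. In both cases the distance is at least $\lambda+\frac12$. Comparing with a nearest grid point, and using $|\phi|\le2N$, gives

$$P_v(Y)-\Phi(Y)\ge\tfrac12K-4N-\tfrac12N-\tfrac14>\tfrac12.$$

Apply Lemmas 3.1 and 4.1, and take a second-order point of the resulting problem. By Lemma 3.1(c), the only rectifiers which can be binding are the four displayed in (5.2), within live calls. Each has $Da=\pm Ke_i$ for some $i$, and can be binding only when $Y_i$ is within $\eta/K$ of an integer. Lemma 4.1(b) now shows that

$$\|Y-w\|_\infty\le\eta/K\quad\text{for some }w\in G.$$

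In particular, $|P_v(Y)-P_v(w)|\le3\eta$ for every $v$.

We have $P_w(w)=\phi(w)$. For $v\ne w$, we claim that $P_v(w)\ge\phi(w)+\frac12$. If $w=v+s(v)$, this follows from $\phi(v)\ge\phi(w)+1$. Otherwise $w$ is at distance at least one from the segment of $v$, and the claim follows from the size of $K$. Since $\frac12-6\eta>\frac14$, every live call has $v=w$.

Suppose that $s(w)=e_i$. The rectifier with argument $K(Y_i-\overline w_i)$ then has $\theta=0$, so (5.2) gives $d_i\le-\frac12$. But $Y_i<N$, contradicting Lemma 4.1(a). The case $s(w)=-e_i$ is symmetric. Hence $s(w)=0$, and rounding $Y$ solves ITER.

For membership of PLS, consider any problem (1.1). Take as candidate solutions the feasible points with $g_F(x)=0$ and $H_{FF}$ positive definite. Each is determined by its active bounds and has polynomial length.

Any rational feasible point can be taken to a candidate in polynomial time without increasing $Q$. If $H_{FF}$ is positive definite, we move towards the minimizer on the current face. Otherwise we follow a direction of nonpositive slope and curvature to a bound. Each move either finishes the process or fixes another variable.

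If a candidate is not a first-order point, a coordinate step followed by this process gives a strictly better candidate. This defines a PLS problem whose local optima are the second-order points.

### 5.3 Local minimizers

Let positive integers $a_0,\dots,a_{k-1},B$ define a subset sum problem. We use a program with no constant terms and with input $y\in[0,1]^2$. Set $s=y_1+y_2$ and $X=2^ky_2$. For $j=k-1,\dots,0$, compute

$$b_j=(X-2^js+s)_+-(X-2^js)_+\in[0,s],\qquad X\leftarrow X-2^jb_j.$$

By accumulating two sums as we proceed, we obtain

$$w=\Bigl(s-\Bigl|\sum_ja_jb_j-Bs\Bigr|-\sum_ja_j\min(b_j,s-b_j)\Bigr)_+.$$

If no subset has sum $B$, rounding each $b_j$ to the nearer of $0$ and $s$ shows that $w=0$ for every $y$. If there is such a subset, take $s=1$ and let the binary digits of the integer $2^ky_2$ describe it. Then $w=1$.

Write the program as a chain with $v_0=0$, $v_{T-1}=w$ and $v_T=s$. Subject to (4.1), consider the homogeneous quadratic

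$$Q=E+\kappa^2(\xi_T^2-\xi_{T-1}^2).\tag{5.3}$$

At a feasible point, $|r_t|\le\sqrt{2E}$ and $\nu_t\le\sqrt E$. Thus (4.4) gives $|\xi_t-\xi_t^*|\le6\sqrt E$ for every $t$.

If there is no suitable subset, then $\xi_{T-1}^*=0$, and so

$$Q\ge(1-36\kappa^2)E+\kappa^2\xi_T^2.$$

The right-hand side vanishes only if $E=0$ and $s=0$, which force $x=0$. Every other feasible point has $Q>0$ and can be improved by moving towards the origin. The origin is therefore the only local minimizer.

If there is a suitable subset, take the corresponding $y$ and set $\xi=\xi^*$ and $\zeta_t=(-(A\xi^*)_t)_+$ for $t\in J$. This point is feasible, has $E=0$, and has $Q=\kappa^2(\kappa^{2T}-\kappa^{2T-2})<0$. By homogeneity, the origin is not a local minimizer.

Testing the origin is thus coNP-hard. As in Ahmadi & Zhang (2022), any local minimizer also decides the subset sum problem, according to whether or not it is zero. Membership of coNP follows from the optimality condition recalled in the appendix.

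## 6. A single stencil

It remains to put all the problems of Section 5 into the form (2.1). We shall decrease $\kappa$ at the end. None of the constants described as absolute depends on $\kappa$ or on the instance.

First remove the linear term $\kappa\xi_{T'}$, where present, by multiplying it by a new last variable which is fixed at one. By (4.3) and (5.3), the Hessian now has the following properties.

- Its semi-bandwidth is bounded by an absolute constant.
- Its entries are drawn from a fixed finite list of polynomials in $\kappa$, and those off the diagonal are $O(\kappa)$.
- With $\omega=(4W+2)\kappa^2$, the diagonal entries for $y_1,y_2$ lie in $[0,\omega]$. Those for the other variables which are not fixed lie in $[1-\omega,1+\omega]$.

We next equalize the diagonal. Its target value is $\omega$ for $y_1,y_2$ and $1+\omega$ elsewhere. For a fixed variable we simply change the entry, which adds a constant to $Q$.

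For any other variable $x_i$, let $\Delta\in[0,2\omega]$ be the shortfall. By Lagrange's theorem, $\Delta/(1+\omega)=\sum_{j=1}^4\gamma_j^2$ for some rationals $\gamma_j$. We fix one such representation for each possible $\Delta$. Introduce four variables $z_j\in[-1,1]$, and add

$$\tfrac12(1+\omega)\sum_{j=1}^4(z_j-\gamma_jx_i)^2$$

to the objective. The $\gamma_j$ are $O(\kappa)$ and have modulus less than one. At a first-order point, $z_j=\gamma_jx_i$ is therefore strictly between its bounds, and eliminating the $z_j$ recovers the previous objective. Hence first-order points, second-order points and local minimizers are all preserved.

Place the new variables immediately after their $x_i$, except that $y_1,y_2$ remain first. Divide the objective by $1+\omega$, and call its Hessian $B$. This matrix has unit diagonal, apart from $B_{11}=B_{22}=h_0:=\omega/(1+\omega)$. Its semi-bandwidth is at most an absolute constant $b$. Its off-diagonal entries lie in a set $\mathcal S$, containing zero, which does not depend on the instance. The size of $\mathcal S$ is bounded by an absolute constant, and its members are $O(\kappa)$.

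Define the *type* of index $i$ to be

$$\bigl(i\bmod(b+1);\ B_{i,i+1},\dots,B_{i,i+b}\bigr),$$

where entries beyond the end of the matrix are zero. Number the possible types by distinct integers from $1$ to $m$, where $m$ is an absolute constant. Let $\tau(i)$ be the number of the type of $i$, and let $P=2^{m+1}$. We move variable $i$ to position

$$\pi(i)=iP+2^{\tau(i)},$$

and fill every unused position with a variable fixed at zero.

A nonzero difference of two powers of two determines both exponents. Moreover, $|2^{\tau'}-2^\tau|<P/2$ for $1\le\tau,\tau'\le m$. Hence an integer $k$ has at most one representation

$$k=dP+2^{\tau'}-2^\tau,\qquad1\le d\le b,\quad\tau\ne\tau',\tag{6.1}$$

in which $\tau$ and $\tau'$ are numbers of types. If $k$ has such a representation, let $h_k$ be the $d$th matrix entry listed in type $\tau$. For all other $k\ge1$, let $h_k=0$. This defines a stencil, independent of the instance, with semi-bandwidth at most $\beta=(b+1)P$.

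If $0<j-i\le b$, then $i$ and $j$ have different types, and (6.1) gives $h_{\pi(j)-\pi(i)}=B_{ij}$. If $j-i>b$, then $\pi(j)-\pi(i)>bP+P/2$, and both quantities are zero. Thus $B$ is the principal submatrix of (2.1) on the positions $\pi(i)$, where $p=\pi(1)$ and $q=\pi(2)$.

Every chain begins by copying its registers, so the first two rows of $B$ have the same types in all instances. Hence $p$ and $q$ are fixed. Finally, at most $bm^2$ of the numbers $h_1,\dots,h_\beta$ are nonzero, each is $O(\kappa)$, and $h_0=O(\kappa^2)$. A sufficiently small $\kappa$ therefore gives $h_0+2\sum_{k\ge1}|h_k|\le\epsilon$. The number of variables has grown by a constant factor, and the proof of Theorem 2.1 is complete. □

## 7. Conclusions

We have shown that one banded, nearly diagonal stencil with two exceptional variables makes it CLS-complete to find a first-order point and NP-hard to find a local minimizer. Reaching the stopping condition of Fletcher's and Gould's methods is PLS-complete for the same stencil. Thus no pivoting rule, starting procedure or factorization can make these methods polynomial on all problems of this bandwidth, unless every problem in PLS can be solved in polynomial time.

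For bound-constrained problems, the difficulty caused by zero multipliers can be resolved efficiently up to semi-bandwidth two, and no further unless P = NP. We have not determined the corresponding thresholds for finding first- and second-order points. In particular, their complexity for pentadiagonal problems remains open.

## Appendix

Here we prove Theorem 2.2.

A point which is not a first-order point can be improved by a coordinate step. A first-order point $x$ is a local minimizer if and only if $z^THz\ge0$ for every feasible direction $z$ with $g(x)^Tz=0$ (Contesse, 1980). Delete the variables which are fixed or have nonzero gradient, and reverse the signs of those at upper bounds. The bandwidth does not increase, and the condition becomes

$$z^THz\ge0\quad\text{for all }z\in\mathcal C=\{z:z_i\ge0\ (i\in I)\},\tag{A.1}$$

for some index set $I$.

We shall use the following standard observation. A quadratic attains its minimum over a box at a point whose free variables solve a nonsingular stationarity system, as one sees by choosing a minimizer with as many active bounds as possible. By Cramer's rule, this point and its value have polynomial length.

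In particular, failure of (A.1) has a short certificate, so recognition is in coNP. We can also compute a polynomially bounded $L$ such that, if (A.1) fails, then $z^THz\le-2^{-L}$ for some $z\in\mathcal C$ with $\|z\|_\infty\le1$. Put $\hat H=H+2^{-L}(2n)^{-1}\mathrm{Id}$. Then (A.1) holds if and only if $z^T\hat Hz>0$ for all nonzero $z\in\mathcal C$. Any vector violating the latter condition has $z^THz<0$, and so gives a better feasible point.

*Semi-bandwidth two.* Let $\mathcal C_j$ consist of the vectors in $\mathcal C$ which vanish beyond position $j$. Suppose that we have verified strict positivity of $\hat H$ on $\mathcal C_{j-1}\setminus\{0\}$. For each sign $s=\pm1$ allowed at position $j$, define

$$\lambda(j,s)=\min\{z^T\hat Hz:z\in\mathcal C_j,\ z_j=s\}.\tag{A.2}$$

The induction hypothesis makes the objective coercive, so the minimum is attained. We shall compute it together with a minimizer $z(j,s)$. If some $\lambda(j,s)\le0$, we stop with a violating vector. Otherwise strict positivity extends to $\mathcal C_j\setminus\{0\}$.

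For a minimizer $z$ of (A.2), let $z_a,\dots,z_j$ be its maximal final run of nonzero entries. Then $a=1$ or $z_{a-1}=0$. Because $\hat H$ is pentadiagonal, the head $(z_1,\dots,z_{a-2})$ interacts with this run only through the product $z_{a-2}z_a$.

If $z_{a-2}=0$, the head must vanish, by strict positivity. Otherwise the head minimizes its own contribution for the given $z_{a-2}$. By homogeneity, it may then be replaced by $t\,z(a-2,s')$, where $t=|z_{a-2}|$ and $s'$ is the sign of $z_{a-2}$. Thus some minimizer has the form

$$t\,z(a-2,s')+\sum_{i=a}^{j-1}z_ie_i+se_j,\tag{A.3}$$

where the first term is either absent or has $t>0$, and every $z_i$ in the sum is nonzero.

Choose such a minimizer with $a$ as large as possible and, subject to this, with the first term absent if possible. Its coefficients may be varied slightly in any direction without losing feasibility. It is therefore stationary on the affine space (A.3), and the Hessian on that space is positive semi-definite.

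If this Hessian were singular, we could move along a null vector, at constant objective value, until one coefficient vanished. That would either shorten the run or remove the first term, contrary to our choice. The Hessian is therefore positive definite.

There are at most $3j$ affine spaces of the form (A.3). For each one with a positive definite Hessian, we compute the unconstrained minimizer, and retain it if $t\ge0$ and its other coefficients have the permitted signs. Every retained vector is feasible for (A.2), and the best of them is optimal.

Each $\lambda(j,s)$ has polynomial length, since a minimizer of (A.2) with fewest nonzeros solves a nonsingular system drawn from $\hat H$. The coefficients in (A.3) are determined by $\hat H$ and one earlier value of $\lambda$, so they too have polynomial length. Each entry of $z(j,s)$ is a product of at most $n$ such coefficients. The algorithm is therefore polynomial.

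Adding the resulting improving step to the neighbourhood of Section 5.2 shows that finding a local minimizer belongs to PLS.

*Semi-bandwidth three.* Like Murty & Kabadi (1987), we reduce from subset sum. Let the data be positive integers $a_1,\dots,a_k,B$. Take variables $u_j,s_j,x_j,x_j',t_j$ in this order for $j=1,\dots,k$, followed by $u_{k+1},s_{k+1}$. All lie in $[0,1]$. Define

$$\begin{aligned}Q_0={}&s_1^2+(s_{k+1}-Bu_{k+1})^2+\sum_{j=1}^k\bigl[(x_j+x_j'-u_j)^2+x_jx_j'\bigr]\\&+\sum_{j=1}^k\bigl[(t_j-s_j-a_jx_j)^2+(u_{j+1}-x_j-x_j')^2+(s_{j+1}-t_j)^2\bigr].\end{aligned}$$

This form is nonnegative on the box and has semi-bandwidth three. At any of its zeros, the $u_j$ share a common value $u$, each $x_j$ is $0$ or $u$, and $\sum_j a_jx_j=Bu$. If $u=0$, every variable vanishes. Conversely, a subset with sum $B$ gives a feasible zero for all sufficiently small $u>0$. Thus there is a nonzero feasible zero exactly when such a subset exists.

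Write $z$ for the vector of all $n$ variables. If there is no such subset, the observation above, applied to each face $z_i=1$, gives $Q_0(z)\ge2^{-L}\|z\|_\infty^2$ for $z\ge0$. Here $L$ is polynomially bounded and can be computed in advance. Put

$$Q(z)=Q_0(z)-2^{-L}(2n)^{-1}\|z\|_2^2.$$

If no subset has sum $B$, then $Q$ is positive at every nonzero feasible point, and the origin is its only local minimizer. Otherwise $Q$ is negative along a feasible ray from the origin, so the origin is not a local minimizer. Both hardness assertions follow. □
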